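# Square-Root Regret for Multiplayer Bandits with Any Number of Byzantine Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial multiplayer bandits with $K$ arms and $m<K$ labeled players, of whom an unknown and arbitrary subset is Byzantine. An adaptive adversary controls these players, chooses the rewards, and sees every past action. There is no collision information, shared randomness, communication channel or secret setup. Assuming that key agreement exists, we give a polynomial-time strategy under which the $h$ honest players have regret
$$\mathrm{poly}(K,\lambda)\sqrt T$$
with respect to the best $h$ fixed arms, against every efficient adversary. Here $\lambda$ is the security parameter, and the players do not know $h$. The honest players cannot identify one another, and the strategy does not require them to. To stay in the protocol, a false participant must give up the reward of the arm it claims to occupy. This creates a multiplicative margin, which allows a leaked schedule to be traced using only a $\mathrm{poly}(K,\lambda)/\sqrt T$ fraction of the rounds.

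**Contents.** 1 Introduction · 2 Related work · 3 The algorithm in brief · 4 Initialization · 5 Communication and scheduling · 6 Optimistic epochs · 7 Guarded epochs · 8 Proof of the main theorem · 9 Finite computation

## 1 Introduction

Players who share a set of arms lose their rewards when they collide, and a player who sees a zero is not told why. Gan [Gan26] proved that this feedback suffices for $\tilde O(\sqrt T)$ regret without shared randomness, provided that everyone follows the protocol and the rewards are fixed in advance. In that strategy the players transmit a random schedule through collisions and then rely on its secrecy. The secrecy is lost if one participant discloses the schedule, or if the adversary reads it from past actions.

We remove both provisos for computationally bounded adversaries. Any number of players may deviate and collude with an adaptive adversary, and the remaining players still have square-root regret as a group.

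### 1.1 Model and result

Let $2\le m<K$ and $T\ge1$. The players have labels in $[m]=\{1,\dots,m\}$, act in synchronous rounds, and know $K,m,T$ and a security parameter $\lambda$. A nonempty set $H\subseteq[m]$ of players is *honest*, and $h=|H|$. The strategy does not depend on $H$.

In round $t$ the adversary, having seen all earlier actions, chooses $r^0_t\in[0,1]^K$ and the arms of the players outside $H$. The reward left on arm $x$ is
$$r_t(x)=r_t^0(x)\,\mathbf 1\{\text{no player outside }H\text{ chooses }x\}.$$
Simultaneously, each honest player $i$ chooses an arm $A_{i,t}$. Its only feedback is
$$Y_{i,t}=r_t(A_{i,t})\,\mathbf 1\{A_{j,t}\ne A_{i,t}\text{ for all }j\in H\setminus\{i\}\}.\tag{1}$$
Honest players have independent private coins. As in [Gan26], a random table is published before play and is known to the adversary. Byzantine players matter only through $r_t$, so we let the adversary choose $r_t$ directly.

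Write $r(S)=\sum_{x\in S}r(x)$. The realized regret of the honest players is
$$R_T(H)=\max_{|S|=h}\sum_{t=1}^T r_t(S)-\sum_{t=1}^T\sum_{i\in H}Y_{i,t}.\tag{2}$$
The comparator must use $r_t$ rather than $r_t^0$, because a Byzantine player can sit on the only rewarding arm.

A *key-agreement protocol* is a polynomial-time two-party protocol whose parties output the same $\lambda$-bit key except with negligible probability. Given the transcript, polynomial-size circuits cannot distinguish the key from a uniform string. Only security against passive eavesdroppers is assumed.

**Theorem 1.** *Suppose that key agreement exists. There are a polynomial $P$ and a strategy with running time $\mathrm{poly}(K,T,\lambda)$ such that the following holds. If $K$ and $T$ are polynomially bounded in $\lambda$, then for every nonempty $H\subseteq[m]$ and every polynomial-size adaptive adversary,*
$$R_T(H)\le P(K,\lambda)\sqrt T$$
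*except with probability negligible in $\lambda$.*

For fixed $K$, taking $\lambda$ to be a small power of $T$ gives regret $T^{1/2+\varepsilon}$ for any $\varepsilon>0$. With subexponentially secure key agreement one can take $\lambda=\mathrm{polylog}(KT)$, which gives $\sqrt T\,\mathrm{poly}(K,\log T)$. The exponent $1/2$ is optimal already for $h=1$ [ACFS02].

An adversary can simulate players who follow the protocol, so the theorem also applies to subsets of $H$.

**Corollary 2.** *Under the same assumptions, the bound holds for every coalition $H'\subseteq H$, with all other players treated as part of its environment.*

In particular, when everyone is honest, no individual or coalition regrets not having moved to fixed arms.

**Comparison with previous bounds.** The bound of [Gan26] is $\tilde O(K^{5/2}\sqrt T)$, improved in its revision to $\tilde O(m^{3/2}\sqrt{KT})$. It requires $H=[m]$ and an oblivious adversary. To our knowledge, no sublinear bound on (2) was known for $h\ge2$ in the present model, even with $H=[m]$.

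Our result is conditional, and $P$ has large degree. Some restriction on the adversary is unavoidable: an unbounded adaptive adversary forces linear regret for $h=m=2$ and $K=3$ [BLPS20, Section 2.4]. Key agreement is used only in Section 4. If pairwise keys and verification keys are distributed in advance, one-way functions suffice.

### 1.2 A clock common to the honest players

Following [Gan26], we charge delays to the *support* $g_t=|\{x:r_t(x)>0\}|$, which bounds the regret of round $t$. We also need the honest players to measure time at the same rate.

Suppose that, given the past and $r_t$, they act independently, and that player $i$ knows its own law $\pi_i$, with $\pi_i(x)\ge\rho/K$ for all $x$. After a positive observation on arm $x$, player $i$ records a *$\rho$-tick* with probability $\frac\rho K\cdot\frac{1-\pi_i(x)}{\pi_i(x)}$. Then
$$\Pr(i\text{ ticks on }x)=\frac\rho K\,\mathbf 1\{r_t(x)>0\}\prod_{w\in H}(1-\pi_w(x)).\tag{3}$$
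The right side does not depend on $i$. The adversary can stop all honest clocks, but it cannot make one run faster than another.

### 1.3 Why traitors can be tolerated

The adversary can run extra copies of the protocol and set the reward to zero wherever they play. These copies cannot be told apart from honest players. We therefore give an arm to every participant, real or not.

This turns out to help. A false participant must keep the reward of its arm at zero, since a positive observation there exposes it. These zeros hurt the fixed comparator, while the honest players avoid them. The resulting margin is a factor $1+1/K$ (Lemma 10).

A false participant also learns the schedule, and the adversary could then reward only vacant arms. We detect this by hiding a few rounds of the schedule from successive participants. Because of the margin, only a multiplicative bias needs to be detected, and about $\sqrt T$ samples suffice. If all participants are honest there is no margin, and a separate learner covers that case.

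### 1.4 Organization

Section 3 describes the strategy and fixes conventions. Sections 4 and 5 build identities, keys and channels from reward observations. Sections 6 and 7 analyze the two learners. Section 8 proves the theorem, and Section 9 treats computation.

## 2 Related work

**Cooperative players.** Alatur, Levy and Krause [ALK20] obtained $\tilde O(T^{2/3})$ adversarial regret with collision information. Bubeck, Li, Peres and Sellke [BLPS20] obtained $\tilde O(T^{1-1/(2m)})$ without it, and Gan [Gan26] reached $\tilde O(\sqrt T)$. We take three ideas from [Gan26]: positive observations as certificates, charging to support, and list decoding against a public table.

**Malicious players.** For stochastic rewards, Boursier and Perchet [BP20] study selfish deviations. Mahesh, Rangi, Xu and Tran-Thanh [MRXT22] give bounds that grow with the number of adversarial collisions. In radio networks, related work covers key establishment under spoofing [DGGN08], limiting false identities by testing their presence on channels [NSSP04, GNZ14], and jammers who know the hopping sequence [LLK12].

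**Tools.** Cryptography replaces a correlating device in [DHR00]. Our broadcast is that of Dolev and Strong [DS83], with graded identity lists as in [AD15]. Deleting edges after disputes follows [BH06]. Locating a leak by comparing adjacent hybrids comes from traitor tracing [BSW06], although here there is no trusted tracer. The learners use optimistic exponential weights [ACFS02], approachability [Bla56] and systematic sampling [Mad49].

Key agreement implies one-way functions. These give signatures that are unforgeable under chosen-message attack [Rom90] and pseudorandom functions [HILL99, GGM86].

## 3 The algorithm in brief

An *identity* is a pair consisting of a label and a verification key. Each honest player creates one, and we identify the player with it. Every other identity is a *phantom*.

The honest players maintain a common *trust graph* on identities, in which they are pairwise adjacent. Let $\mathcal C$ be their connected component, let $n=|\mathcal C|$, and let the *root* $o$ be the lexicographically first member of $\mathcal C$. A test may *blame* an edge or an identity. A blamed edge is deleted, and a blamed identity loses all its edges.

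Initialization produces a graph with $n<K$. Afterwards, bursts of communication alternate with blocks of about $\sqrt T$ rounds. The blocks are grouped into epochs of two kinds.

1. An *optimistic epoch* plays as if $\mathcal C=H$, while each player checks that it receives its share. It ends with an alarm, which shows that $\mathcal C\ne H$.
2. A *guarded epoch* follows. It ends when a test assigns blame. The players then update the graph and begin a new optimistic epoch.

**Conventions.** The letters $c,C$ denote small and large universal constants, and poly denotes a universal polynomial in $K,\lambda$. Set
$$W=\lceil\sqrt T\rceil,\qquad \alpha=1/W,\qquad \delta=c/K^3,\qquad \beta=c\delta/K.$$
We write $x\preceq y$ for $x\le y+\mathrm{poly}\cdot W$. We may assume that $W$ exceeds any fixed poly, since otherwise $R_T(H)\le mT\preceq0$.

All claims about executions hold except with negligible probability. A player with *base* $x$ and *intensity* $\iota$ plays a uniform arm with probability $\iota$, and plays $x$ otherwise.

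**Lemma 3 (Concentration).** *Let $Z_t\in[0,B]$ be adapted, with conditional means $\bar Z_t$, and let $0<\varepsilon\le1$. Simultaneously for all intervals, the sums $Z,\bar Z$ over the interval satisfy*
$$|Z-\bar Z|\le\varepsilon\bar Z+B\lambda/\varepsilon,\qquad |Z-\bar Z|\le C\sqrt{B\lambda\min\{Z,\bar Z\}}+CB\lambda.$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the processes $\exp(\pm\frac\varepsilon B(Z-\bar Z)-\frac{\varepsilon^2}B\bar Z)$ are supermartingales. Markov's inequality gives the first bound, with failure probability $2e^{-\lambda}$ per interval. A union over dyadic $\varepsilon\ge1/T$ gives the second. ∎

## 4 Initialization

**Proposition 4.** *The total reward that the honest players leave uncollected during initialization is $\preceq0$. If initialization ends before the horizon, then:*

1. *The honest players hold the same trust graph, they are pairwise adjacent in it, and $n<K$.*
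2. *Each holds a key for every other member of $\mathcal C$. The key of two honest players comes from an undisturbed run of key agreement.*
3. *When the first honest player finishes, all have intensity $1$. Until the last one finishes, each makes $\preceq0$ further $\beta$-ticks.*

Put $L=K\lambda$ and $n_0=2mL$. Let $Q$ be a prime of size poly, fixed below. The public table consists of independent uniform arms $c(t,\mu)$, for $t\le T$ and $\mu\in\mathbb F_Q$.

For $L$ distinct symbols, the probability that their entries miss some arm in a given round is at most $Ke^{-\lambda}$. Hence, except with probability $(QTKe^{-\lambda})^L$,
$$\text{any $L$ symbols cover all arms in all but at most $L$ rounds.}\tag{4}$$

Each player divides its own $\alpha$-ticks into $J_0=\mathrm{poly}$ *slots* of $\Theta_0$ ticks. Unless stated otherwise, player $i$ has intensity $\alpha$ and uses its *home* arm $i$ as its base. A tick on arm $c(t,\mu)$ in round $t$ *contradicts* $\mu$.

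Let $D=C\sqrt{J_0\Theta_0\lambda}$. By (3) and Lemma 3, the tick counts of two honest players differ by at most $D$ on every interval before the first of them finishes. The same holds for ticks on a given arm, and for ticks contradicting a given symbol. Choose $\Theta_0=\mathrm{poly}$ so large that $\Theta_0\ge CLn_0D$.

While all intensities are $\alpha$, a player ticks on some honest base with probability at most $\alpha^2$ per round. It therefore makes fewer than $D$ such ticks in total.

### 4.1 List transmission

**Lemma 5.** *A label $j$ can transmit a message of poly bits in poly slots, with honest bases remaining distinct. Each honest player $i$ obtains lists $\mathcal L_i^0\subseteq\dots\subseteq\mathcal L_i^{n_0}$ of at most $2L$ messages. For honest $i,i'$ we have $\mathcal L_i^g\subseteq\mathcal L_{i'}^{g+1}$. If $j$ is honest, its message lies in every $\mathcal L_i^0$.*

*Proof.* We first send one symbol $\mu$ in one slot. The sender is *active* between ticks $\Theta_0/8$ and $7\Theta_0/8$ of the slot. It *clears* an arm after ticking on it $D$ times while active. In an active round its base is $c(t,\mu)$ if that arm is cleared, and its home otherwise. The other honest players are at home throughout this period, so their homes are never cleared. Thus bases remain distinct.

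The grade-$g$ window of a listener consists of its ticks numbered between $\Theta_0/4+2gD$ and $3\Theta_0/4-2gD$. Its grade-$g$ list contains the symbols contradicted at most $(3K+g)D$ times in that window.

In calendar time, the grade-$(g+1)$ window of $i'$ lies inside the grade-$g$ window of $i$. This gives the inclusions. An honest sender's symbol is contradicted at most $2D$ times on each arm before that arm is cleared, and fewer than $D$ times on cleared arms. It is therefore listed at grade $0$. If $L$ symbols were listed, (4) would give $\Theta_0/4-L\le L(3K+n_0)D$, which is false.

Now regard a message as a polynomial $f$ of degree less than $\ell$ over $\mathbb F_Q$. Send its values at $M=5L\ell<Q$ points, one per slot. A message is listed at grade $g$ if all its values are.

To bound and compute this list we use Sudan's argument [Sud97]. Counting coefficients gives a nonzero $F(X,Y)$, with $\deg_XF\le M/2$ and $\deg_YF\le2L$, that vanishes at the at most $ML$ listed pairs. For a listed message, $F(X,f(X))$ has $M$ roots and degree less than $M$. Hence $Y-f(X)$ divides $F$. There are at most $2L$ such factors, and polynomial factorization finds them. ∎

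### 4.2 Broadcast

Every label first transmits its verification key. From now on, $\mathcal L_i^g$ denotes the resulting set of identities of all labels at grade $g$. It has at most $n_0$ elements and contains all honest identities.

A broadcast takes $n_0$ steps. In each step every label transmits once, and listeners read all messages listed at grade $0$. An *item* is a pair consisting of an originator and a message. Signed strings include the signer's identity and the number of the broadcast.

An originator accepts its own item and sends it, signed, in step $1$. At the end of step $g$, player $i$ accepts a new item under two conditions:

- The item carries signatures of $g$ distinct members of $\mathcal L_i^g$, including the originator.
- Player $i$ has accepted fewer than two items from that originator.

It then adds its signature and sends the item in step $g+1$. An originator's message is *delivered* if exactly one of its items was accepted.

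**Lemma 6.** *The same messages are delivered to all honest players, including those of all honest originators.*

*Proof.* Assume that no honest signature is forged. An item newly accepted by $i$ in step $g$ does not yet carry the signature of $i$. After $i$ signs, it carries $g+1\le n_0$ signatures from $\mathcal L_i^g\subseteq\mathcal L_{i'}^{g+1}$. So every honest $i'$ accepts it or already has two items from that originator. If one honest player ends with exactly one item, all therefore end with exactly that item. An honest originator has only one item, and everyone accepts it. ∎

### 4.3 Reducing the number of identities

*Proof of Proposition 4.* The players broadcast a fixed message. The trust graph starts as the complete graph on the at most $n_0$ identities whose message is delivered. They then run the following test $n_0^2$ times, idling once $n<K$.

Give one identity of each label occurring in $\mathcal C$ its home arm. Give the remaining arms to distinct other members, which is possible because $n\ge K$. All remaining members are assigned their homes. During the active part of one slot, every member uses its assigned arm as its base. Honest bases remain distinct even if players switch at different times.

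Each member then broadcasts how the $\Theta_0/2$ ticks in the middle half of its slot were distributed over the arms. Blame an identity if its report is missing or malformed, or shows more than $D$ ticks on its assigned arm. Blame an edge if the counts of its ends differ by more than $4D$ on some arm.

No honest identity, and no edge between honest identities, is blamed. If nothing were blamed, following a path to a member assigned to arm $x$ would bound every count on $x$ by $4n_0D$. This is impossible, because $4Kn_0D<\Theta_0/2$. So each test deletes an edge, which proves (1).

Next, all pairs in $\mathcal C$ run key agreement through Lemma 5. Each message is signed together with both identities and its position in the run. Between honest parties the true message is listed, and no other message has a valid signature. This proves (2). A failed run with a phantom yields a default key.

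Finally, the players double their intensity in each slot until it reaches $1$, and keep it there for two slots. After the first player finishes, the last needs at most $D$ more $\alpha$-ticks. By (3) and Lemma 3, this allows $O(\beta D/\alpha)$ $\beta$-ticks, which proves (3).

Throughout initialization, honest bases are distinct and intensities are within a factor $2$. The reward on the base of $w$ is lost with probability at most $2m\iota_w$, and the product in (3) is at least $\iota_w/e$ on that arm. On all other arms the product is at least $1/e$. The expected uncollected reward is thus at most $CK^2/\alpha$ times the tick probability. Since there are poly ticks, Lemma 3 bounds its total by $\mathrm{poly}\cdot W$. ∎

## 5 Communication and scheduling

### 5.1 Bursts and blocks

Burst $b$ has an *origin* $s_b$. Each player counts its $\beta$-ticks after round $s_b$ and divides them into steps of $\Theta_b$ ticks. A burst has $J=CK$ steps, in this order:

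1. $2K+2$ idle steps;
2. the messages and broadcasts required by Sections 6 and 7;
3. a broadcast in which every member announces the current round number;
4. one idle step.

Broadcasts follow Section 4.2 and take $K$ steps, with $\mathcal C$ in place of every list. An announced round number is accepted only if it is not in the future. A relayed item is examined after its sender accepted it, so Lemma 6 remains valid.

If $s$ is the largest round number delivered, *block* $b$ is the interval $(s,s+W]$, and $s_{b+1}=s+W$. A player follows its *block rule* in the rounds of the block that come after its last step. In all other rounds it follows the burst rule below. There are at most $W+1$ bursts.

In the first burst, each player counts from the end of its own initialization. We take $\Theta_1=\mathrm{poly}\cdot W$ to be at least eight times the bound in Proposition 4(3). Then $\Theta_{b+1}=\max\{\Theta_*,\lceil\Theta_b/2\rceil\}$ for a sufficiently large $\Theta_*=\mathrm{poly}$. While $\Theta_b>\Theta_*$, the players only agree on the next origin, and use the burst rule in every round.

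**Burst rule.** Messages are padded to $\ell=\mathrm{poly}$ bits. For each ordered pair $(u,v)$ and each round, a pseudorandom function under their key supplies a triple $(k,e,a)\in[\ell]\times\{0,1\}\times[K]$.

Player $u$ selects at most one recipient, each with probability $\beta/K$. If it selects $v$, and bit $k$ of its current message to $v$ equals $e$, it plays $a$. In every other case it plays uniformly.

During the middle third of a step, $v$ counts its ticks on arm $a$, separately for each $(k,e)$. It decodes bit $k$ as the value of $e$ with the smaller count.

For the analysis, replace the keys of honest pairs by uniform strings, and their pseudorandom functions by random functions. Stop if an honest signature is forged. By a hybrid argument, the probability of any efficiently checkable event changes negligibly.

**Lemma 7.** *The honest players agree on every origin after the first. Their counts differ by at most $\Theta_b/4$ until the first of them finishes the burst, and all messages between them are decoded correctly. The rounds in which all of them follow the burst rule have total support $\preceq0$.*

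*Proof.* We use induction on $b$. The origin is no earlier than any honest announcement. So an honest player needs at most $(K+1)\Theta_{b-1}$ ticks after $s_b$ to finish the previous burst, and does so within the idle steps. From $s_b$ on, all honest players follow the burst rule. By (3) and Lemma 3, their counts differ by at most $C\sqrt{J\Theta_b\lambda}\le\Theta_b/8$. The first burst has an additional offset of at most $\Theta_1/8$.

The sender is therefore in the correct step while the receiver counts. Condition on everything except this pair's current triple, and let $\tau$ be the receiver's tick probability. The law of $u$ averaged over the triple equals its law when $e$ is the wrong bit. By (3), the counter of the wrong bit grows with probability $\tau/(2\ell K)$. For the right bit, $1-\pi_u(a)$ is smaller by at least $\beta/(2K)$. That counter grows with at most $1-\beta/(2K)$ times the same probability.

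The values of $\tau$ sum to at least $\Theta_b/4$ over the middle third. Lemma 3 then gives correct decoding once $\Theta_*\ge C\ell K^3\lambda/\beta^2$, and Lemma 6 gives agreement on $s_{b+1}$.

When all honest players follow the burst rule, the tick probability is at least $c\beta g_t/K$. Each burst thus uses support at most $\mathrm{poly}\cdot\Theta_b$. The $O(\lambda)$ unused initial blocks add at most $KW$ each. ∎

### 5.2 The reference execution

The law of $u$ depends on a triple only through $a$ and the indicator that $e$ matches the message. This pair is uniform whatever the message is. We may therefore sample it directly, and hand messages between honest players to their recipients with no limit on length.

We call this the *reference execution*, and analyze it from now on. In it, a message between honest players affects the adversary's view only through what they later do with the message. It agrees with the preceding experiment except with negligible probability.

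### 5.3 Accounting

Sections 6 and 7 designate some rounds as *clean*. In a clean round the honest bases are distinct, and the reward on each base is collected with probability at least $1-m\alpha$.

Consider the clean rounds in a run of blocks. Let $U(x)$ be the total reward of arm $x$ when it is no honest player's base. Let $O^u(x)$ be its total reward when it is the base of $u$. Put $O=\sum_{u\in H}O^u$.

Suppose the other rounds have total support $\preceq0$. Then a comparator $S$ earns $\preceq U(S)+O(S)$, and the honest players earn $\succeq O([K])$. The regret against $S$ is therefore $\preceq U(S)-O(S^c)$. By averaging over $u$, it suffices to prove
$$U(S)\preceq h\,O^u(S^c)\qquad\text{for all }u\in H\text{ and }|S|=h.\tag{5}$$

Under its block rule, player $u$ forms $\hat r_{u,t}(x)=Y_{u,t}\mathbf 1\{A_{u,t}=x\}/\pi_u(x)\le KW$. Given $r_t$ and the current laws,
$$\mathbb E\,\hat r_{u,t}(x)=r_t(x)\prod_{w\in H\setminus\{u\}}(1-\pi_w(x)).\tag{6}$$
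By Lemma 3, the sum of these estimates over one block is at most $B:=3K\lambda W$.

## 6 Optimistic epochs

### 6.1 The learner and its alarms

Put $\eta=1/(60K^2W)$ and $\gamma=CK\lambda/W$. For $z\in\mathbb R^K$, let $\mu_z(x)$ be the probability that $x\in S$ when an $n$-set $S$ is drawn with weight $e^{\eta z(S)}$. Define
$$p_z=(1-\gamma)\mu_z+\gamma n/K,\qquad q_z=1-p_z.$$

Let $\hat U^u(x)$ be the sum of $\hat r_{u,t}(x)$ over the rounds of the epoch in which $x$ is not the base of $u$. Let $\hat O^u(x)$ be the reward that $u$ collected on $x$ as its base. With $P_0=CK\lambda$, put
$$\bar U^u(x)=\hat U^u(x)+\sqrt{P_0W\hat U^u(x)}.$$
The polynomials $P_1,\Gamma$ and the threshold $\Delta_1=\mathrm{poly}\cdot W$ are fixed in Lemma 9, in that order.

**Algorithm 1 (optimistic epoch at player $u$).** The common score vector starts at $z=0$.

1. In the first burst, the root sends a random key to all members, and each forwards what it received to all the others. This key defines pseudorandom points $\Upsilon_t\in[0,n)$.
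2. At the start of a block, set $z^u=z$ and order the arms by nondecreasing $q_z$, breaking ties by index.
3. In each round, put $p^u=p_{z^u}$ and divide $[0,n)$ into intervals of lengths $p^u(x)$ in that order. The base is the arm whose interval contains $\Upsilon_t+\mathrm{rank}(u)\bmod n$, where $\mathrm{rank}(u)$ is the position of $u$ in $\mathcal C$. Use intensity $\alpha$, and add to each $z^u(x)$ the quantity
$$y(x)=\frac n{p^u(x)}\big(Y_{u,t}\mathbf 1\{A_{u,t}=x=\text{base}\}+\eta\big).$$
4. In the next burst, tell every member the round in which $u$ finished the previous burst. Raise an alarm in any of the following cases:
   - (a) a key in step 1 was missing, or two keys differed;
   - (b) $\|z^u-z\|_\infty>3W$;
   - (c) $u$ had more than $P_1$ positive observations under its block rule before the latest reported finishing time;
   - (d) $\bar U^u(S)>|S|\,\hat O^u(S^c)+\Delta_1$ for some $S$ with $1\le|S|<n$.
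5. Broadcast the alarm bit, $z^u$, and this block's contribution to $\hat U^u$. Missing or out-of-range reports count as alarms. Any alarm ends the epoch.
6. Otherwise replace $z$ by the average of the $z^u$, plus the bonus defined below.

In cases (a) and (b), the player uses its home as its base for the rest of the block.

Let $\hat U_b$ be the root's contribution for block $b$. Set
$$\Lambda_b(x)=\Gamma^2B^2/W+\sum_{b'<b}\hat U_{b'}(x),\qquad \varepsilon_b(x)=\Gamma\sqrt{W/\Lambda_b(x)}.$$
The bonus of arm $x$ is $\varepsilon_b(x)\hat U_b(x)\mathbf 1\{p_z(x)\le\varepsilon_b(x)\}$, which is at most $W$. Its purpose is to leave room in test (d) for the error of the sparse estimate $\hat U^u$.

A round is clean if all honest players follow their block rule.

### 6.2 Safety

**Lemma 8.** *In blocks that end without an alarm, honest bases are distinct, and the rounds that are not clean have total support $\preceq0$. If $h<n$, the regret of these blocks is $\preceq0$.*

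*Proof.* While $\|z^u-z\|_\infty\le3W$, the probability of each $n$-set changes by a factor at most $e^{1/(20K)}$. Hence $p_{z^u}$ and $q_{z^u}$ are within a factor $1\pm1/(4K)$ of $p_z$ and $q_z$.

Number the arms in the chosen order. The interval of arm $k$ ends at $k-\sum_{j\le k}q_{z^u}(j)$. So each of its endpoints is within $q_z(k)/4$ of its position under $z$. For all honest players, the interval of arm $k$ thus lies in one fixed interval of length $p_z(k)+q_z(k)/2<1$. Their sampling points differ by nonzero integers, so their bases are distinct. This holds for any common key.

Consider the rounds in which some honest players have finished the burst and others have not. The last player ticks with probability at least $c\beta/K$ on each rewarding arm that is not a finished player's base. These arms therefore carry poly support per block. A rewarding base gives its owner a positive observation with probability at least $c$. By (c), these arms also carry poly support per block.

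In a clean round, the conditional mean of the increment of $\hat U^u(x)$ is within $m\alpha$ of the increment of $U(x)$, by (6). Lemma 3 gives
$$U(x)\preceq\bar U^u(x)\preceq U(x)+C\sqrt{P_0WU(x)},\qquad |\hat O^u(x)-O^u(x)|\preceq0.\tag{7}$$
If $h<n$, the absence of alarm (d) now implies (5). ∎

### 6.3 Learning bound

**Lemma 9.** *If $\mathcal C=H$, then no alarm is raised and the regret of the epoch is $\preceq0$.*

*Proof.* The key in step 1 is sent only between honest players. We may therefore take the $\Upsilon_t$ to be independent and uniform. Given the past and $r_t$, the base of $u$ then has law $p^u/n$. We work up to the first alarm. Alarm (a) cannot occur.

*Alarms (b) and (c).* While some player is still in the burst, each arm is free of the other players' bases with probability at least $1/n$. That player ticks with probability at least $c\beta g_t/K^2$. These rounds thus have support at most some $P_1=\mathrm{poly}$, which excludes (c).

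The reward part of $y(x)$ is at most $2n/p_z(x)\le2K/\gamma$. Its conditional mean is at most $r_t(x)$, and is at least $r_t(x)-m\alpha$ in clean rounds. The other part sums to at most $2n\eta W/p_z(x)$ over a block. Lemma 3 therefore excludes (b). It also shows that, throughout each block,
$$|z^u(x)-z^v(x)|\le\mathrm{poly}\cdot\sqrt{W/p_z(x)}.\tag{8}$$

*Scores.* Let $\bar y$ be the conditional mean of the reward part of $y(x)$. The second moment of that part is at most $n/p^u(x)$. The inequality $e^{-s}\le1-s+s^2$ for $s\ge0$ thus gives $\mathbb E\,e^{\eta(\bar y-y(x))}\le1$. Let $E(x)$ be the total bonus of arm $x$. Markov's inequality and averaging over players give, after every block,
$$z(x)\succeq U(x)+O(x)+E(x).\tag{9}$$

For an upper bound, use the convex function $\Phi(z)=\eta^{-1}\log\sum_{|S|=n}e^{\eta z(S)}$. Since $\eta y(S)\le1$, one local update increases $\Phi(z^u)$ by at most
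$$\sum_x\mu_{z^u}(x)\big(y(x)+\eta n\,y(x)^2\big)\le\frac{n(Y_{u,t}\mathbf 1\{A_{u,t}=\text{base}\}+K\eta)}{1-\gamma}+4\eta n^2\,y([K]).$$
Sum over rounds and average over players. The first term contributes $\preceq O([K])$. The second contributes $\preceq0$, because each score grows by at most $3W$ per block. By convexity, the value of $\Phi$ at the average of the $z^u$ is at most the average of its values.

The bonuses increase $\Phi$ by at most $3\sum_{b,x}\varepsilon_b(x)^2\hat U_b(x)$. This is $\preceq0$, since $\sum_b\hat U_b(x)/\Lambda_b(x)=O(\lambda)$. Hence
$$\max_{|S|=n}z(S)\preceq O([K]).\tag{10}$$
Equations (9) and (10) give $U(S)\preceq O(S^c)$ for $|S|=n$, which is the regret bound. It remains to exclude (d).

*A margin for smaller sets.* Let $\theta$ be the $n$th largest coordinate of $z$. It never decreases. We claim that, for every arm,
$$U(x)\preceq\theta-\tfrac14\Gamma\sqrt{W\theta}.\tag{11}$$

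Consider a block with $p_z(x)>\varepsilon_b(x)$. In each clean round, the increment of $\varepsilon_b(x)\hat U_b(x)$ has conditional mean at most $p_z(x)r_t(x)$. The increment of $O(x)$ has at least three quarters of this mean. By Lemma 3, such blocks contribute $\preceq2O(x)$ to $\sum_b\varepsilon_b(x)\hat U_b(x)$. The other blocks contribute $E(x)$. Since $\hat U_b/\sqrt{\Lambda_b}\ge2(\sqrt{\Lambda_{b+1}}-\sqrt{\Lambda_b})$, we obtain
$$O(x)+E(x)\succeq\tfrac12\sum_b\varepsilon_b(x)\hat U_b(x)\succeq\tfrac12\Gamma\sqrt{WU(x)}.$$

Take the last block at whose start $z(x)\le\theta+\lambda/\eta$. The first block is one such block. At its end, (9) gives
$$U(x)+\tfrac12\Gamma\sqrt{WU(x)}\preceq\theta.$$
In later blocks, every $n$-set omitting $x$ contains an arm of score at most $\theta$. Exchanging that arm for $x$ shows that $q_z(x)\le\gamma+Ke^{-\lambda}$. So $U(x)$ grows by $\preceq0$ in these blocks, and the last display still holds at the current time. It implies (11) when $U(x)\ge\theta/4$. Otherwise (11) follows from $\Gamma\sqrt{W\theta}\le\theta+\Gamma^2W$.

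Now let $1\le|S|=k<n$. Add to $S$ another $n-k$ arms of score at least $\theta$. Equations (9) and (10) give $O(S^c)\succeq U(S)+(n-k)\theta$. With (11), this yields
$$\frac knO(S^c)-U(S)\succeq\frac{n-k}n\big(k\theta-U(S)\big)\succeq\tfrac18\Gamma\sqrt{W\theta}.\tag{12}$$

*Equal shares.* The derivative of $\mu_z(x)$ with respect to $z(x')$ is $\eta$ times the covariance of the two inclusion indicators. On the segment between $z^u$ and $z^v$, its absolute value is at most $C\eta\sqrt{q_z(x)p_z(x')}$. Thus (8) gives
$$|p^u(x)-p^v(x)|\le\mathrm{poly}\cdot\sqrt{q_z(x)/W}.$$
Over clean rounds, Lemma 3 gives $\sum_tr_t(x)q_z(x)\preceq2U(x)$. Cauchy–Schwarz, the bound $T\le W^2$ and Lemma 3 then give
$$|O^u(x)-O(x)/n|\preceq P_2\sqrt{WU(x)}\preceq P_2\sqrt{W\theta},$$
where the polynomial $P_2$ does not depend on $\Gamma$.

Take $\Gamma=C(K\sqrt{P_0}+K^2P_2)$. The margin in (12) covers this error and the one in (7). So $\bar U^u(S)\preceq k\,\hat O^u(S^c)$, and a sufficiently large $\Delta_1$ excludes (d). ∎

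## 7 Guarded epochs

Throughout this section $h<n<K$.

### 7.1 The schedule

Before block $b$ the players hold a common distribution $w_b$ on sets $S$ with $1\le|S|<n$. It is specified in Section 7.5. Put
$$f_b^+(x)=\Pr_{S\sim w_b}(x\in S),\qquad f_b^-(x)=\mathbb E_{S\sim w_b}\big[\,|S|\,\mathbf 1\{x\notin S\}\big].$$

**Lemma 10.** *There is $p_b\in[0,1]^K$ with $\sum_xp_b(x)=n$ such that, for every arm $x$,*
$$(1+1/K)(1-p_b(x))f_b^+(x)\le\frac{p_b(x)}nf_b^-(x).\tag{13}$$

*Proof.* Let $\kappa=1+1/K$ and $s=\mathbb E|S|=\sum_xf_b^+(x)$. Because $|S|\le n-1$, we have $nf_b^++f_b^-\ge s+f_b^+$. The least value of $p_b(x)$ satisfying (13) is at most $1$, and equals
$$\frac{\kappa nf_b^+(x)}{\kappa nf_b^+(x)+f_b^-(x)}\le\kappa n\frac{f_b^+(x)}{s+f_b^+(x)}.$$
By concavity, these values sum to at most $\kappa nK/(K+1)=n$. Increase them within $[0,1]$ until their sum is $n$. ∎

The root draws a fresh seed for the tree construction of [GGM86], with one leaf for each round of the block. Rounds are named by their residues modulo $W$. The leaf of round $t$ supplies coins for an $n$-set with marginals $p_b$, and for a uniform bijection $\sigma_t$ from $\mathcal C$ onto that set. The *status* of an arm is the identity placed on it, or $\varnothing$ if it is vacant.

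The key *punctured* at a set $M$ of rounds consists of the labels of the maximal subtrees with no leaf in $M$. It determines all other leaves and has $O(\lambda(1+|M|)\log T)$ bits. Its holder can puncture it further, with a result that depends only on the union of the punctured sets. If $M$ is independent of the seed, the leaves in $M$ are pseudorandom given the punctured key [BW13].

### 7.2 Passing the key

Fix a spanning tree of $\mathcal C$ and a walk $v_0=o,\dots,v_N$ in it that visits every vertex, with $N\le2n$. For each tree edge $e$, extend this walk to $v_0^e,\dots,v^e_{N_e}$ so that its last move crosses $e$, with $N<N_e\le4n$. We call the positions on these walks *stops*. The following messages are sent in the burst before the block.

Stop $k$ of edge $e$ receives a set of rounds $M^e_{k-1}$, where $M^e_{-1}$ is empty. If $k<N_e$, it *draws* each round independently with probability $\alpha$ and passes on the union $M^e_k$. If $k<N$, it also passes on the key, punctured at $\bigcup_eM_k^e$.

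A message is *legal* if it has this form and $|M^e_k|\le(k+1)\lambda$. A stop treats any other message as missing and passes on nothing. A block is *sound* if the messages received and sent by honest stops are consistent with a legal run of the whole procedure. Soundness is determined before play begins.

A player *knows* round $t$ if it holds a key at its first stop and that key is not punctured at $t$.

### 7.3 The block rule

After its burst, a player continues to count $\beta$-ticks for $J'$ more steps, called its *tail*. In tail step $j$ its *weight* is
$$\omega=\min\{1,(1+\beta)^{j-1}/T\}.$$
Here $J'=\mathrm{poly}$ is the first step with $\omega=1$, and the weight stays at $1$ after the tail. Enlarge $\Theta_*$ so that the clock bound of Lemma 7 holds until the first honest player leaves its tail.

The weights then have two properties. They are at most $1/T$ while some honest player is still in the burst. Afterwards, the weights of any two honest players are within a factor $1+\beta$.

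**Algorithm 2 (guarded block rule at player $u$).**

1. If $u$ does not know round $t$, it plays uniformly.
2. Otherwise its base is $\sigma_t(u)$. It uses intensity $\beta$ if it is in its tail, or if $t$ lies in a set that it received or drew.
3. In all other rounds it uses intensity $\alpha$. In these rounds it also *yields*: with probability $\beta$ it replaces a play of its base by a play of the first vacant arm. It stops yielding once it has had $P_3$ positive observations on its base since leaving the tail.

A round is clean if all honest players have left their tails, none has received or drawn it, and no yielding player has positive reward on its base.

**Lemma 11.** *For a suitable $P_3=\mathrm{poly}$, the rounds of a sound block that are not clean have total support at most poly.*

*Proof.* Honest players who know a round agree on $\sigma_t$, so their bases are distinct. Until some player stops yielding, the product in (3) is at least $c\beta$ on every arm. During that period the last player in the tail ticks with probability at least $c\beta^2g_t/K$. It therefore leaves its tail within support $CK(J+J')\Theta_*/\beta^2$. If $P_3$ exceeds this bound, nobody stops yielding earlier.

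After that, a yielding player has positive reward on its base in only poly rounds, by Lemma 3. The sets received or drawn by honest players also have size at most poly. ∎

### 7.4 Reports and tests

After the block, each identity $u$ broadcasts the messages it received and sent on the walks. The root omits its seed. For each arm $x$ and status $\vartheta$, it also reports
$$N^u_b(x,\vartheta)=\sum_t\hat r_{u,t}(x)\,\mathbf 1\{x\text{ has status }\vartheta\}.$$
All sums in the reports run over the rounds that the reporter knows and plays under its block rule.

Let $F_k$ be the set of identities that do not occur among stops $0,\dots,k$. It is empty for $k\ge N$. Define
$$\nu_k(w,\vartheta)=\begin{cases}1-1/K,&w\in F_k,\\ \beta(1-1/K),&w=\vartheta\notin F_k,\\ 1,&\text{otherwise.}\end{cases}$$
This is the nominal probability that $w$ stays off an arm of status $\vartheta$ in a round drawn at stop $k$. For $k<N_e$ and $\vartheta\in e\cup\{\varnothing\}$, the identity $v=v^e_k$ reports
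$$X^{e,k}_b(x,\vartheta)=\sum_{t\text{ drawn at this stop}}\frac{\omega_{v,t}\,\hat r_{v,t}(x)\,\mathbf 1\{x\text{ has status }\vartheta\}}{\alpha\prod_{w\in\mathcal C\setminus\{v\}}\nu_k(w,\vartheta)}.\tag{14}$$
Each summand is at most $\mathrm{poly}\cdot W$.

Let $f$ range over $f^+$, $f^-$, the constant $\mathbf 1$, and the indicators of single arms. Summing over the blocks of the epoch so far, put
$$N^u(f,\vartheta)=\sum_{b,x}f_b(x)N^u_b(x,\vartheta),$$
and define $X^{e,k}(f,\vartheta)$ in the same way. Let $I^u(w)=N^u(\mathbf 1,w)$ for $w\ne u$, and $I^u(u)=0$. Write $a\approx a'$ if each is at most $1+\delta$ times the other plus $\Delta$, for a sufficiently large $\Delta=\mathrm{poly}\cdot W$.

- **(T0)** Blame an identity whose broadcast is missing or malformed, or has an $N_b$ entry outside $[0,B]$. Blame it also if it received a legal message, or started the walk, and did not pass on a legal extension. Blame an edge whose ends disagree about a message.

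If (T0) blames nothing, the block is sound and the following relations are tested.

- **(T1)** For each tree edge $\{u,v\}$, test $N^u(f,\varnothing)\approx N^v(f,\varnothing)$, and $I^u(w)\approx I^v(w)$ for all $w$. A failure blames that edge.
- **(T2)** For $k+1<N_e$, test $X^{e,k}(f,\vartheta)\approx X^{e,k+1}(f,\vartheta)$. A failure blames $\{v^e_k,v^e_{k+1}\}$.
- **(T3)** For $u\in e$ and $\vartheta\in\{u,\varnothing\}$, test $X^{e,N_e-1}(f,\vartheta)\approx N^u(f,\vartheta)$. A failure blames $e$.
- **(T4)** For $e=\{u,v\}$, in both orders, test $X^{e,0}(f,u)\approx X^{e,0}(f,v)$ and
$$(1+1/K)X^{e,0}(f^+,\varnothing)\le(1+\delta)X^{e,0}(f^-,u)+\Delta.$$
A failure blames the root.

**Lemma 12.** *No honest identity, and no edge between honest identities, is ever blamed.*

*Proof.* An honest stop draws more than $\lambda$ rounds with probability at most $1/\lambda!$, and reports truthfully. This settles (T0). For the other tests we count only sound blocks. By Lemma 3, it suffices to match the sums of conditional means up to a factor $1\pm O(K\beta)$ and an additive $\mathrm{poly}\cdot W$.

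*(T1).* We use (6) and Lemma 11. For every honest $u$, the statistic $N^u(f,\varnothing)$ estimates the $f$-weighted reward on vacant arms in clean rounds, to the required accuracy. Likewise, $N^u(f,u)$ estimates the $f$-weighted reward on the base of $u$. Finally, $I^u(w)$ estimates the reward on the arm of $w$ if $w$ is a phantom, and estimates zero if $w$ is honest. The targets of $N^u(f,\varnothing)$ and $I^u(w)$ do not depend on $u$.

*(T2).* Suppose that $v=v^e_k$ and $v'=v^e_{k+1}$ are honest. Let $M$ contain the rounds punctured in any key received at an honest stop of index at most $k$. If $k<N$, add the rounds drawn at stop $k$ for other edges. The set $M$ has size at most poly and is independent of the two stops' draws for $e$.

Call a round *ambiguous* if it lies outside $M$ and exactly one of the two stops drew it. That stop is its *owner*. The expected number of other drawn rounds is at most $2\alpha|M|+\alpha^2W$ per block. So there are only poly of them over the horizon, and they contribute $\preceq0$ to (14).

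Changing the owner of an ambiguous round $t$ alters no message except the private one from $v$ to $v'$. It alters no action before round $t$. Condition on the ambiguous rounds, on all other messages, and on the play before round $t$, including $r_t$ and the owners of earlier rounds. Each of the two stops is then the owner of $t$ with probability $1/2$.

Rounds in which an honest player is still in the burst have weight at most $1/T$, and contribute $\preceq0$. In any other ambiguous round, let stop $j\in\{k,k+1\}$ be the owner, and let $x$ have status $\vartheta$. There are three cases for an honest $w\ne v^e_j$.

- If $w\in F_j$, it does not know the round and plays uniformly.
- If $w=\vartheta\notin F_j$, it knows the round. As an end of $e$, it has received the round at the end of the walk, so it has base $x$ and intensity $\beta$.
- Otherwise it knows the round and has a base other than $x$.

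In every case $1-\pi_w(x)$ lies between $(1-2\beta)\nu_j(w,\vartheta)$ and $\nu_j(w,\vartheta)$. By (6), the owner's summand has conditional mean
$$(1-O(K\beta))\,\frac{\omega_{v^e_j,t}\;r_t(x)}{\alpha\prod_{w\in\mathcal C\setminus H}\nu_j(w,\vartheta)}.$$
The product is the same for $j=k$ and $j=k+1$, because $F_k\setminus F_{k+1}\subseteq\{v'\}$. The two weights are within a factor $1+\beta$. This proves (T2).

*(T3).* If both ends of $e$ are honest, the draws of stop $N_e-1$ reach no other identity before the block ends. Given the past and $r_t$, round $t$ is therefore drawn with probability $\alpha$.

Suppose the round would be clean without this draw. By (6), its contribution to (14) has conditional mean $(1-O(K\beta))\,r_t(x)\mathbf 1\{x\text{ has status }\vartheta\}$. In every other round the mean is at most $Cr_t(x)/\beta$, and these rounds contribute $\preceq0$ by Lemma 11. Thus $X^{e,N_e-1}(f,\vartheta)$ has the same target as $N^u(f,\vartheta)$.

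*(T4).* An honest root never releases its seed or the leaves of the rounds it drew. By the puncturing property, replacing those leaves by independent uniform strings changes the failure probability of (T4) negligibly.

In such a round, $\sigma_t$ is then independent of $r_t$ and of the other honest players' laws. The denominator in (14) is the constant $\alpha(1-1/K)^{n-1}$. By (6), the conditional mean of the summand equals $\Pr(x\text{ has status }\vartheta)$ times a nonnegative factor that does not depend on $\vartheta$. This probability is $p_b(x)/n$ for each identity, and $1-p_b(x)$ for $\varnothing$. The first relation of (T4) follows at once, and the second follows from (13). ∎

### 7.5 Learning bound

Use the root's reports to define
$$G_b(S)=\Big(1+\frac1{2K}\Big)\sum_{x\in S}N^o_b(x,\varnothing)-|S|\sum_{x\notin S}N^o_b(x,o),$$
and take $w_b(S)\propto\exp\big(\frac\delta{K^2B}\sum_{b'<b}G_{b'}(S)\big)$. The root may be a phantom. We use only that its reports pass the tests.

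**Lemma 13.** *The blocks of a guarded epoch that pass all tests have total regret $\preceq0$.*

*Proof.* Put $\Xi=1+1/(20K)$. By the choice of $\delta$, any chain of $O(K^2)$ relations $\approx$ from $a$ to $a'$ gives $a\preceq\Xi a'$.

For a tree edge $e=\{u,v\}$, tests (T3) and (T2) link $N^u(f,u)$ to $X^{e,0}(f,u)$. Test (T4) links this to $X^{e,0}(f,v)$, and tests (T2) and (T3) lead back to $N^v(f,v)$. We can therefore move along the tree from $o$ to any honest $u$, whose statistic estimates $O^u$. This gives
$$N^o(\mathbf 1_x,o)\preceq\Xi\,O^u(x).\tag{15}$$

Since $I^w(w)=0$, test (T1) gives $I^u(w)\preceq0$ for every $w$. So the total reward on phantoms' arms is $\preceq0$. The rest of $U(x)$ is reward on a vacant arm, and (T1) yields
$$U(x)\preceq\Xi\,N^o(\mathbf 1_x,\varnothing).\tag{16}$$

Applying (T2)–(T4) to an edge at the root gives
$$(1+1/K)N^o(f^+,\varnothing)\preceq\Xi\,N^o(f^-,o).\tag{17}$$

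Both terms of $G_b$ lie in $[0,K^2B]$. The exponential-weights inequality, obtained from $e^s\le1+s+s^2$, therefore gives
$$\begin{aligned}\sum_bG_b(S)&\le\sum_b\mathbb E_{w_b}\big[G_b+\delta|G_b|\big]+K^3B/\delta\\
&\preceq(1+\delta)\Big(1+\frac1{2K}\Big)N^o(f^+,\varnothing)-(1-\delta)N^o(f^-,o)\preceq0\end{aligned}$$
for every $S$ with $1\le|S|<n$. The last step uses (17).

Since $h<n$, we may take $|S|=h$. Equations (15) and (16) then give
$$\Big(1+\frac1{2K}\Big)U(S)\preceq\Xi^2h\,O^u(S^c).$$
Because $\Xi^2\le1+1/(2K)$, this is (5). Lemma 11 bounds the remaining rounds. ∎

## 8 Proof of the main theorem

*Proof of Theorem 1.* Work in the reference execution. After initialization, the honest players share a trust graph in which they are pairwise adjacent and $n<K$. Every later change to the graph is a function of broadcast messages, so they continue to share it. By Lemma 12 they remain pairwise adjacent.

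By Lemma 9, an alarm occurs only if $\mathcal C\ne H$. Every guarded epoch therefore satisfies $h<n$. Each completed guarded epoch deletes an edge of $\mathcal C$, so there are $O(K^2)$ epochs.

Fix a set $S$ of size $h$. Its regret has four parts.

- Initialization contributes $\preceq0$, by Proposition 4.
- Rounds in which all honest players follow the burst rule contribute $\preceq0$, by Lemma 7.
- The blocks that end an epoch, and the last block if the horizon prevents its report, contribute at most $KW$ each.
- The remaining blocks of each epoch contribute $\preceq0$, by Lemma 8, 9 or 13.

The concentration events concern single arms or polynomially many statistics, so these bounds hold for all $S$ at once. A union bound over polynomially many negligible events gives $R_T(H)\le\mathrm{poly}\cdot W$. This event is efficiently checkable, so Section 5 transfers it to the actual execution. ∎

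## 9 Finite computation

The public table has $QT$ entries. List decoding uses linear algebra and bivariate factorization over a field of size poly. Every message contains at most poly keys, signatures, round numbers and statistics.

For each set size, the weights in Sections 6 and 7 are products over arms. Their marginals and normalizing constants therefore follow from the recurrence for elementary symmetric polynomials. For each size $k$, alarm (d) is checked by sorting the numbers $\bar U^u(x)+k\hat O^u(x)$. Sets with prescribed marginals are drawn by the interval construction in Algorithm 1.

Probabilities and reports are rounded to $C\lambda$ bits by a fixed rule, so honest players obtain identical values from identical broadcasts. The resulting errors are $2^{-\Omega(\lambda)}$ per round and are absorbed by the thresholds. The strategy thus runs in time $\mathrm{poly}(K,T,\lambda)$.
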